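\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{{\mbox{\,$\blacksquare$}\par}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip Under a Transmit Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source sends updates to $n$ nodes that lie on a ring ($m=1$) or on an $m$-dimensional wrap-around grid, and the nodes relay these updates by Poisson push gossip. A transmission over distance $r$ uses energy $r^\gamma$, and each node has an average power budget $P$. We ask for the smallest average version age that any choice of directed gossip rates can achieve. For fixed $m$ and $\gamma>0$, we determine this minimum up to constant factors, uniformly in $n$ and $P\geq 3$. The one exception is $\gamma=m+1$ with $m\geq2$, where our bounds differ by a factor $O(\log^m n)$. On the ring, gossiping with the nearest $n^\alpha$ nodes on each side, $0<\alpha<1$, is polynomially worse than the best network of the same power, for every $\gamma$. Logarithmic age is achievable if and only if $P\geq n^{\max\{\gamma/m-1,0\}+\Omega(1)}$. When $\gamma=m$, which includes free-space loss in the plane, the minimum age at constant power is $\Theta\big((\log n)^{3/8}e^{2\sqrt{\log 2\log n}}\big)$.
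\end{abstract}

\section{Introduction}
Sensor fields, drone swarms and similar wireless systems act on information that goes stale, and their devices often run on small batteries. Staleness can be measured by the age of information \cite{kaul}, or by the version age \cite{yates}, which counts the source updates that a node has missed. Gossip keeps these ages low without any coordination among the devices. How low they can be kept depends on who talks to whom; see the survey \cite{survey}.

The version age is $\Theta(\log n)$ in a fully-connected network \cite{yates}, $O(\sqrt n)$ on a ring \cite{buyukates}, and $O(n^{1/3})$ on a two-dimensional grid \cite{grid}. Srivastava and Ulukus \cite{rings} introduce the generalized ring, in which a node gossips with its $f$ nearest nodes on each side, and prove the bound $O(\log f+\sqrt{n/f})$. In \cite{tradeoff}, they present such results as a tradeoff between connectivity and freshness. \cite{maranzatto} treats random and bipartite graphs, and \cite{nonpoisson} treats rings with non-Poisson updates. \cite{mm} identifies the age with a first-passage time, and finds its order on all bounded-degree graphs. These works analyze given topologies.

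It is observed in \cite[Remark~2]{rings} that a few long links reduce the age more than many short ones. In a wireless network, however, the long links are the expensive ones. This leads to a design problem: if every node pays for the distance over which it transmits, how fresh can a network be, and is the generalized ring a good way to spend the budget?

In this work, we solve this problem for power-law path loss, minimizing over all directed Poisson gossip rates. Theorem~\ref{thm} gives an explicit order for the minimum age as a function of the network size $n$ and the per-node power $P$. It is tight for every path-loss exponent $\gamma$ on the ring, and for every $\gamma\neq m+1$ in dimension $m\geq2$. In the remaining case a polylogarithmic gap is left. As an example, take $\gamma=2$ and the power that a generalized ring with $f=n^\alpha$, $0<\alpha<1$, consumes. That ring has age $\Theta(n^{(1-\alpha)/2})$. The best network has age $\Theta(n^{1/2-\alpha})$ if $\alpha<1/2$, and $\Theta(\log n)$ if $\alpha>1/2$.

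The closest earlier work studies the spread of a single rumor or infection when the rates are a fixed function of distance, typically $r^{-m-\gamma}$. \cite{mollison} studies when the speed is finite in one dimension, and \cite{kkd} obtains polylogarithmic spreading times for $\gamma<m$. Chatterjee and Dey \cite{cd} prove that this kernel has phase transitions at $\gamma=m$ and $\gamma=m+1$, and find its growth exponents. Hallatschek and Fisher \cite{hf} describe the crossovers, and the growth law $\exp(\log^2t/(4\log2))$ for the volume at $\gamma=m$, together with corrections to it. \cite{cdk} adds random vertex weights, and \cite{aldous} studies selfish agents with distance-dependent costs. Our thresholds, and our leading exponents at constant power, agree with those in \cite{cd,hf}. We also borrow two ideas from this literature: joining two smaller clusters by one long link \cite{kkd,biskup,hf}, and bounding the expected growth by its own convolution \cite{trapman,cd}.

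Our contribution is a converse that holds for all networks, however inhomogeneous, and constructions that meet it up to constants for all budgets. The case $\gamma=m$ needs a further idea on each side. The converse uses a mean-square bound, which shows that a rumor cannot be near its largest possible size at all times. The construction launches long links at many different times.

\section{System Model}
The set of nodes is $\mathcal N=\mathbb Z_N^m$, with $n=N^m$, and $|x-y|$ is the wrap-around $\ell_\infty$ distance. At most $(1+2r)^m$ nodes lie within distance $r$ of a node. The source produces new versions at rate $\lambda_e$ and sends its current version to each node at rate $\lambda/n$. Node $x$ sends its version to node $y$ at rate $\lambda_{xy}\geq0$, and a receiver keeps the newer of the two versions. All these processes are independent Poisson processes. Let $v_y$ be the limiting expected number of versions by which $y$ lags the source, and let $\bar v=\frac1n\sum_yv_y$. We take $\lambda_e=\lambda=1$; in general, rates are measured in units of $\lambda$ and ages are multiplied by $\lambda_e/\lambda$.

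A transmission over distance $r$ costs energy $r^\gamma$. A network $(\lambda_{xy})$ is \emph{feasible} if, for every node $x$,
\begin{align}
\sum_y\lambda_{xy}\leq1,\qquad \sum_y\lambda_{xy}|x-y|^\gamma\leq P. \label{feas}
\end{align}
The rates need not be symmetric or translation invariant. We write $v^*(n,P)$ for the minimum of $\bar v$ over feasible networks. Logarithms are natural unless a base is shown. The positive constants $c,C$, and those in order notation, depend only on $m$ and $\gamma$ and may change between lines. We put
\begin{align}
\beta=\frac\gamma m,\qquad \mu=\frac{1+\beta}2,\qquad \kappa=|\log_2\mu|,\qquad L=\log P.
\end{align}

We use the first-passage description of the age. Give each link $(x,y)$ an exponential weight $\omega_{xy}$ of rate $\lambda_{xy}$, and each node an exponential weight $\omega_x$ of rate $1/n$, all independent. Let $T(x,y)$ be the least total weight of a directed path from $x$ to $y$. When it is finite, the minimizing path is almost surely unique, and we call it the geodesic. By \cite[Theorem~2]{mm}, and since versions are produced at unit rate independently of all transmissions,
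\begin{align}
v_y=\E\Big[\min_x\big(\omega_x+T(x,y)\big)\Big]. \label{dual}
\end{align}
We define the expected growth $V_x(t)=\sum_y\Pp(T(x,y)\leq t)$, which is a smooth function of $t$, and $V(t)=\max_xV_x(t)$.

The \emph{load} of a node is the larger of its total rate and its power divided by $P$. Superposing networks at most adds their loads, and can only reduce passage times. By \eqref{dual}, dividing all gossip rates by $C\geq1$ multiplies each $v_y$ by at most $C$. Hence, it is enough to construct networks of bounded load.

\section{Minimum Version Age}
In this section, we find the order of $v^*(n,P)$. The first two lemmas relate the age to the growth and bound the growth. The next three build networks.

\begin{lemma}\label{lem:age}
(a) If $tV(t)\leq n/2$, then $\bar v\geq t/2$. (b) For every nonempty $S\subseteq\mathcal N$, $v_y\leq n/|S|+\max_{x\in S}\E T(x,y)$.
\end{lemma}
\begin{Proof}
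The minimum in \eqref{dual} is at most $t$ with probability at most $\frac tn\sum_x\Pp(T(x,y)\leq t)$. The average of this over $y$ is at most $tV(t)/n$, which gives (a). For (b), use the node $x\in S$ with the smallest $\omega_x$. This choice is independent of $T$.
\end{Proof}

\begin{lemma}\label{lem:count}
Fix a feasible network, a node $x$ and a time $t$. Call $y$ reached if $T(x,y)\leq t$.

(a) $V(t)\leq e^t$, and the expected number of reached nodes whose geodesic has more than $3t$ links is at most $1$.

(b) Suppose that $V\leq W$ on $[0,t]$, where $\log W$ is concave. Let $\lambda_u(r)$ be the total rate of the links out of $u$ that are longer than $r$. Let $Q_j(r)$ be the expected number of reached nodes whose geodesic has at least $j\geq1$ links longer than $r$. Then,
\begin{align}
Q_1(r)&\leq\int_0^t\sum_u\Pp(T(x,u)\leq s)\,\lambda_u(r)\,W(t-s)\,ds, \label{Q1}\\
Q_j(r)&\leq\frac{(Pr^{-\gamma}t)^j}{j!}\,W\Big(\frac t{j+1}\Big)^{j+1}. \label{Qj}
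\end{align}
\end{lemma}
\begin{Proof}
A self-avoiding path with $i$ links has weight at most $t$ with probability at most $t^i/i!$ times the product of its rates. These products sum to at most $1$ over such paths from $x$. Part (a) follows, since $\sum_{i>3t}t^i/i!\leq e^{-3t}e^{et}\leq1$.

For (b), let $\bar Q_j(s)$ be the largest value of $Q_j(r)$ at time $s$, over all induced subnetworks and all starting nodes. Then $\bar Q_0\leq V\leq W$. Grow the reached set in time. A link $(u,u')$ from a reached node to an unreached node adds $u'$ at rate $\lambda_{uu'}$. If this happens at time $s$, every geodesic through $u'$ continues as a geodesic of the subnetwork induced by the nodes that were unreached just before $s$. The weights of that subnetwork are independent of the past. Counting each geodesic at its first long link, we get
\begin{align}
Q_j(r)\leq\int_0^t\sum_u\Pp(T(x,u)\leq s)\,\lambda_u(r)\,\bar Q_{j-1}(t-s)\,ds.
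\end{align}
For $j=1$, this gives \eqref{Q1}. The same bound holds in every subnetwork, and $\lambda_u(r)\leq Pr^{-\gamma}$ by \eqref{feas}. By induction, $\bar Q_j$ is at most $(Pr^{-\gamma})^j$ times the $(j+1)$-fold convolution of $W$. This is an integral over a simplex of volume $t^j/j!$. By log-concavity, the integrand is largest when the $j+1$ times are equal.
\end{Proof}

Taking $t=\frac12\log n$ in these lemmas shows that every feasible network has
\begin{align}
\bar v\geq\tfrac14\log n. \label{logn}
\end{align}
If $P\geq n^\beta$, the fully-connected network is feasible, and so $v^*=\Theta(\log n)$. From now on, $P\leq n^\beta$.

We carry out the constructions on intervals of integers, where the link $(i,j)$ costs $|i-j|^\beta$, and move them to $\mathcal N$ afterwards. Let $\bar k=\lfloor\beta^{-1}\log_2P\rfloor$. Inside an interval of $2^{\bar k}$ nodes, any link of rate $1$ is affordable. Over longer distances, nodes pool their power. Let $F$ and $D$ be subsets of an interval of $2^k$ nodes, with $k>\bar k$. We say that $F$ \emph{feeds} $D$ when we add a link of rate $P2^{-\beta k}/|D|$ from each node of $F$ to each node of $D$.

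\begin{lemma}\label{lem:feed}
Feeding adds at most $1$ to the load of each node of $F$. If $\E T(x,u)\leq t$ for all $u\in F$ beforehand, then afterwards,
\begin{align}
\E T(x,y)\leq t+\frac{|D|\,2^{\beta k}}{P|F|},\qquad y\in D. \label{wait}
\end{align}
\end{lemma}
\begin{Proof}
A node of $F$ gains rate $P2^{-\beta k}\leq1$ and power at most $P$. Regard the new links as parallel links or loops with independent weights. The lightest new link into $y$ has mean weight $|D|2^{\beta k}/(P|F|)$, and its sender is independent of the old weights.
\end{Proof}

We call the last term of \eqref{wait} the \emph{wait}. A \emph{block} of order $k$ and delay $t$ is a network on $2^k$ consecutive integers, with all loads at most $5$, such that the mean passage time from the leftmost node, the \emph{root}, to every node is at most $t$. A node of a block is \emph{free} if its load is at most $2$. For $k\leq\bar k$, the binary tree with unit-rate links $i\to2i+1,2i+2$ is a block of delay $k$ in which all nodes are free.

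Let $k=k_0>k_1>\dots>k_K\geq0$ be integers, where $K$ is the first index with $k_K\leq\bar k$. We call them a \emph{ladder} of order $k$ and delay $t\geq\bar k$ if a block of order $k_i$ and delay $2^{-i}t$ exists for each $i\leq K$, and
\begin{align}
2^{\beta k_i-k_{i+1}}/P\leq2^{-i}t,\qquad i<K. \label{ladder}
\end{align}

\begin{lemma}\label{lem:embed}
Let $2^m\leq M\leq M'\leq n$, and let $k$ be the largest multiple of $m$ with $2^k\leq M$. If there is a ladder of order $k$ and delay $t$, then some feasible network on $\mathcal N$ has
\begin{align}
\max_yv_y\leq C\big(n/M'+t\,(M'/M)^{1/m}\big).
\end{align}
\end{lemma}
\begin{Proof}
First, we build a network on $2^k$ consecutive integers, in layers $0,\dots,K$. In layer $i$, tile the interval with blocks of order $k_i$. If $i\geq1$, let each tile feed the root of the tile of order $k_{i-1}$ that contains it. Multiply all rates of layer $i$ by $2^{-i/2}$. Superpose the layers, and add a reversed binary tree in each tile of order $k_K$. The loads are bounded, as $\sum_i2^{-i/2}<\infty$.

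Any node reaches the root of its smallest tile in mean time at most $\bar k\leq t$. By \eqref{wait} and \eqref{ladder}, going from a root of layer $i$ to the enclosing root of layer $i-1$ takes mean time at most $2^{i/2}\cdot3\cdot2^{-i}t$. The root of layer $0$ reaches any node in mean time at most $t$. Thus, $\E T\leq Ct$ for all ordered pairs.

Next, lay this network on a cube of side $R=2^{k/m}\geq M^{1/m}/2$ along the Hilbert curve \cite{butz}. In this ordering, consecutive points are adjacent and every dyadic subcube is an interval. So, points $i$ and $j$ are within distance $4|i-j|^{1/m}$, and the loads stay bounded. Place a copy of the cube at each corner in $[0,N)^m$ whose coordinates are multiples of $R/2$, wrapping around as needed. Each node lies in at most $3^m$ copies, and any two nodes within distance $R/2$ share a copy. Hence, $\E T(x,y)\leq Ct\lceil2|x-y|/R\rceil$. Apply Lemma~\ref{lem:age}(b) to the nodes within distance $(M')^{1/m}$ of $y$, of which there are at least $M'$.
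\end{Proof}

\begin{lemma}\label{lem:rec}
Let $k_0>\dots>k_K\geq0$ be integers, with $K$ the first index such that $k_K\leq\bar k$. Put $w_i=2^{2\mu k_i-2k_{i+1}}/P$. If $\sum_{i<K}2^{k_{i+1}-k_i}\leq\frac12$, then these integers form a ladder of delay $t=2^K\bar k+2\sum_{i<K}2^iw_i$.
\end{lemma}
\begin{Proof}
Start with the binary tree of order $k_K$. To obtain order $k_i$, tile the interval with blocks of order $k_{i+1}$, and let the free nodes of the first tile feed the roots of all tiles. The fraction of nodes that are not free grows by at most $2^{k_{i+1}-k_i}$, so it never exceeds $\frac12$. The wait is therefore at most $2w_i$. The delays satisfy $t_i\leq2t_{i+1}+2w_i$, which gives $2^it_i\leq t$. Also, $2^{\beta k_i-k_{i+1}}/P\leq w_i\leq2^{-i}t$.
\end{Proof}

We are ready for the main result. Let
\begin{align}
H_0=\log(PL^{1/4}),\qquad H=\sqrt{H_0^2+4\log2\,\log n},
\end{align}
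and, when $\gamma>m$, let
\begin{align}
a=\frac m{\gamma-m},\qquad b=\max\{a,m\},\qquad t_*=L^{1+1/\kappa},\qquad n_*=t_*(Pt_*)^a.
\end{align}

\begin{theorem}\label{thm}
Fix $m\geq1$ and $\gamma>0$. For $3\leq P\leq n^{\gamma/m}$, define
\begin{align}
\Psi=\begin{cases}
L\,(\log n/L)^{1/\kappa}, & \gamma<m,\\[2pt]
H^{3/4}e^H/P, & \gamma=m,\\[2pt]
t_*\,\big(1+\log(n_*/n)\big)^{-1/\kappa}, & \gamma>m,\ n\leq n_*,\\[2pt]
t_*\,(n/n_*)^{1/(1+b)}, & \gamma>m,\ n\geq n_*.
\end{cases}
\end{align}
Some feasible network has $v_y\leq C\Psi$ at every node. Every feasible network has $\bar v\geq c\Psi$, except possibly when $m\geq2$ and $\gamma=m+1$, where $\bar v\geq c\Psi/\log^m(e+n/n_*)$. Outside this case, $v^*(n,P)=\Theta(\Psi)$.
\end{theorem}

\begin{Proof}
We may assume that $P$, and hence $n$, exceeds any fixed constant. Indeed, $1\leq v_y\leq n$ settles bounded $n$. For large $n$, moving $P$ within a bounded range changes $\Psi$ by a bounded factor, and rescaling the rates changes the ages by a bounded factor. We treat three ranges of $\gamma$.

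\subsection{Range 1: $\gamma<m$}
Here, $\mu=2^{-\kappa}$ and $0<\kappa<1$.

\emph{Construction.} Take $M=M'=n$ in Lemma~\ref{lem:embed}, and $k_{i+1}=\lceil\mu k_i\rceil$ in Lemma~\ref{lem:rec}. Then $w_i\leq1$, and $\sum_{i<K}2^{k_{i+1}-k_i}\leq\sum_{l>\bar k}2^{1-(1-\mu)l}\leq\frac12$. Since $k_i\leq\mu^ik_0+1/(1-\mu)$, we have $2^K\leq C(\log n/L)^{1/\kappa}$. The delay is at most $2^K(\bar k+2)\leq C\Psi$.

\emph{Converse.} Let $\phi(\theta)=\kappa\theta$ on $[0,1]$, and $\phi(\theta)=\theta^\kappa-(1-\kappa)\theta^{\kappa/2}$ for $\theta\geq1$. This function is increasing and concave. As $1+\beta=2^{1-\kappa}$,
\begin{align}
(1+\beta)\phi(\theta)-2\phi(\theta/2)=c\,\theta^{\kappa/2},\qquad\theta\geq2. \label{phi}
\end{align}
Let $W(t)=\exp(AL\phi(t/L))$, with a large constant $A>2/\kappa$. Then $W(t)>e^t\geq V(t)$ on $(0,2L]$. Suppose that $t=\theta L$ is the first positive time with $V(t)=W(t)$, and define $r$ by $(12tr)^m=W(t)/4$. A geodesic with at most $3t$ links, none longer than $r$, ends within distance $3tr$. By Lemma~\ref{lem:count} and \eqref{phi},
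\begin{align}
V(t)\leq1+(1+6tr)^m+Pr^{-\gamma}tW(t/2)^2\leq W(t)\Big(\tfrac12+CP(L\theta)^{1+\gamma}e^{-cAL\theta^{\kappa/2}}\Big).
\end{align}
For large $A$, this is less than $W(t)$ for all $\theta\geq2$, a contradiction. Thus, $V(t)\leq\exp(AL(t/L)^\kappa)$ for all $t$. At $t=(2A)^{-1/\kappa}\Psi$ we get $tV(t)\leq t\sqrt n\leq n/2$, and Lemma~\ref{lem:age}(a) applies.

\subsection{Range 2: $\gamma=m$}
\emph{Construction.} For $l\geq0$, define
\begin{gather}
\eta(l)=\sqrt{(H_0/\log2)^2+4l},\qquad \tau(l)=2^{10}\eta(l)^{3/4}2^{\eta(l)}/P,\\
d(l)=\lceil\eta(l)/2\rceil+2,\qquad \sigma(l)=\lfloor\tfrac14\log_2\eta(l)\rfloor,\qquad l^+=l+\sigma(l).
\end{gather}
These functions are non-decreasing, $\tau(0)\geq\bar k$, and $\tau(\log_2n)\leq C\Psi$. Let $l\geq\bar k$, and drop the argument $l$ from $\eta,d,\sigma$. Since $P$ is large, $\eta$ is large and $d+\sqrt\eta\leq0.7l$. The function $\eta$ is concave with derivative $2/\eta$, so $\tau(l-u)\leq2^{-2u/\eta}\tau(l)$ for $0\leq u\leq l$. Using $\cosh s\leq e^{s^2/2}$, we obtain, for $0\leq p\leq\sqrt\eta$,
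\begin{align}
\tau(l-d+p)+\tau(l-d-p)\leq2^{-4/\eta}\cosh\Big(\frac{2p\log2}\eta\Big)\tau(l)\leq\Big(1-\frac1\eta\Big)\tau(l). \label{split}
\end{align}
From $2d\leq\eta+6$ and $2^{-\sigma}\leq2\eta^{-1/4}$, we also have
\begin{align}
2^{2d-\sigma+3}/P\leq\tau(l)/\eta. \label{slack}
\end{align}

We show by induction on $k$ that there is a block of order $k$ and delay $\tau(k)$ in which the fraction of nodes that are not free is at most $\sum_{l=0}^k2^{-\eta(l)/4}$. This sum is at most $\frac12$ for large $P$. For $k\leq\bar k$, use the binary tree. For $k>\bar k$, let $\eta,d,\sigma$ be the values at $k$, and put
\begin{align}
q=4^\sigma\leq\sqrt\eta,\qquad k'=k-d+q-\sigma.
\end{align}
Then $k-d\leq k'\leq k-\eta/4\leq k-2\sigma$. We call $[0,2^{k'})$ the head, and $S_i=[2^i,2^{i+1})$, $0\leq i<k'$, its shells. Each shell will be covered by smaller blocks. Its \emph{senders} are its nodes that are free in those blocks, so $S_i$ has at least $2^{i-1}$ senders.

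We first arrange that the root reaches each node of $S_i$ in mean time at most $\tau(i^+)$. A binary tree on $[0,2^{\min\{\bar k,k'\}})$ does this for $i<\bar k$. For $\bar k\leq i<k'$, in increasing order, put $d'=d(i^+)$, so that $\sigma(i)\leq d'\leq i$. Tile $S_i$ with blocks of order $i^+-d'$, and let the senders of $S_{i-d'}$ feed their roots, inside $[0,2^{i+1})$. The wait is at most $2^{2d'-\sigma(i)+2}/P$. This is at most $\tau(i^+)/\eta(i^+)$, by \eqref{slack} and $\sigma(i^+)\leq\sigma(i)+1$. Since $(i-d')^+\leq i^+-d'$, the total mean time is at most $2\tau(i^+-d')+\tau(i^+)/\eta(i^+)$. By \eqref{split}, this is at most $\tau(i^+)$.

Next, divide $[0,2^k)$ into $q$ equal parts, numbered $p=0,\dots,q-1$, and remove the head from part $0$. Tile part $p$ with blocks of order $k-d-p$. Let the senders of $S_{k-d+p-\sigma}$ feed their roots, of which there are at most $2^{d+p-2\sigma}$. These senders are reached in mean time at most $\tau(k-d+p)$, and the wait is at most $2^{2d-\sigma+1}/P$. By \eqref{split} and \eqref{slack}, the delay is at most $\tau(k)$.

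It remains to check the loads. If $i$ increases by $j\geq2$, then $i^+$ increases by at most $2j$, and $d(i^+)$ by less than $2j/\eta(0)+1\leq j$. So, $i\mapsto i-d(i^+)$ is at most two-to-one. Each sender thus feeds at most two shells and one part, and has load at most $5$. All senders lie in the head, which is a fraction at most $2^{-\eta/4}$ of the block. This completes the induction.

By \eqref{split} with $p=0$ and by \eqref{slack}, the sequence $k_0=k$, $k_{i+1}=k_i-d(k_i)$ is a ladder of delay $\tau(k)$. Lemma~\ref{lem:embed} with $M=M'=n$ gives $\max_yv_y\leq C\Psi$.

\emph{Converse.} Put $h(t)=\log(Pt)$, $\hat h=h-\frac34\log h$, $J=\lceil e^{4(m+2)}\rceil$ and $B=2(J+1)$. We will choose a large constant $A$, and then take $P$ large in terms of $A$. Until $A$ is chosen, $c$ and $C$ do not depend on it. Let $W=e^\ell$, where $\ell$ is continuous and
\begin{align}
\ell(t)=L+Bt\quad(0\leq t\leq L),\qquad \ell'(t)=\frac{\hat h(t)+A}{2t\log2}\quad(t>L).
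\end{align}
For $t>L$, we have
\begin{align}
\frac{h(t)}{2t}\leq\ell'(t)\leq\frac{2h(t)}t,\qquad \ell''(t)\leq-\frac{h(t)}{2t^2}. \label{ell}
\end{align}
In particular, $\ell$ is concave on $[0,\infty)$. Let $z_x=V_x/W$ and $I(t)=[t-t/\sqrt{h(t)},\,t]$. We claim that, for every $x$,
\begin{align}
z_x(t)<1\quad(t\geq0),\qquad \int_{I(t)}z_x(s)\,ds<t\,h(t)^{-3/4}\quad(t\geq L). \label{claim}
\end{align}
Both hold up to time $BL$, since $z_x\leq1/P$ there by Lemma~\ref{lem:count}(a). Suppose that the first failure, over all nodes, occurs at time $t_1>BL$ and node $x$. Up to $t_1$, both bounds hold with $\leq$. Write $z=z_x$, $I=I(t_1)$ and $h=h(t_1)$.

\emph{Step 1: the convolution.} Let $t\in I$, so that $t\geq(J+1)L$, and let $0\leq s\leq t$. Then,
\begin{align}
\ell(s)+\ell(t-s)\leq2\ell(t/2)-ch(1-2s/t)^2.
\end{align}
This follows from \eqref{ell} when $|s-t/2|\leq t/4$. It extends to the other $s$ because the left side decreases in $|s-t/2|$. Also, $2\ell(t)-2\ell(t/2)\geq\hat h(t)+A-\log2$. As $|t-t_1|\leq t_1/\sqrt h$, we get
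\begin{align}
\frac{W(s)W(t-s)}{W(t)^2}\leq G(s):=\frac{Ce^{-A}h^{3/4}}{Pt_1}\,e^{-ch(1-2s/t_1)^2}. \label{G}
\end{align}
Cover $[t_1/4,3t_1/4]$ by consecutive intervals of length $t_1/(4\sqrt h)$. One with right endpoint $s$ lies in $I(s)$, so by \eqref{claim} the integral of $z$ over it is at most $Ct_1h^{-3/4}$. The maxima of the exponential in \eqref{G} over these intervals have a bounded sum. Outside them, the exponential is at most $e^{-ch/4}$ and $z\leq1$. Therefore,
\begin{align}
\int_0^{t_1}z(s)G(s)\,ds\leq Ce^{-A}/P. \label{zG}
\end{align}

\emph{Step 2: reduction to one long link.} For $t\in I$, define $r_0$ and $r(t)$ by $(tr_0)^m=W(t)/h$ and $(6Jr(t))^m=V_x(t)/2$. By \eqref{ell}, $\ell(t)-\ell(t/(J+1))\geq\frac h4\log(J+1)\geq(m+2)h$. So, \eqref{Qj} gives
\begin{align}
Q_J(r_0)\leq W(t)\big(Pt^{m+1}h\,e^{-(m+2)h}\big)^J\leq W(t)/h.
\end{align}
Consider a geodesic with at most $3t$ links, fewer than $J$ of them longer than $r_0$, and none longer than $r(t)$. It ends within distance $3tr_0+Jr(t)$ of $x$, where there are at most $CW(t)/h+V_x(t)/2$ nodes. With Lemma~\ref{lem:count}(a), this gives $V_x(t)\leq C_1W(t)/h+2Q_1(r(t))$ for a constant $C_1$. By \eqref{Q1} and \eqref{G},
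\begin{align}
z(t)-\frac{C_1}h\leq2W(t)\int_0^{t_1}\sum_u\frac{\Pp(T(x,u)\leq s)}{W(s)}\,\lambda_u(r(t))\,G(s)\,ds. \label{key}
\end{align}

\emph{Step 3: using the budget.} Since $r(t)^m=cV_x(t)$, the constraint \eqref{feas} gives two bounds for every node $u$,
\begin{align}
\lambda_u(r(t))V_x(t)\leq CP,\qquad \int_I\lambda_u(r(t))V_x'(t)\,dt\leq C\int_0^\infty\lambda_u(s^{1/m})\,ds\leq CP. \label{budget}
\end{align}
The second says that one budget must serve all link lengths. Let $\delta=e^{-A}+h^{-1/2}$. Multiply \eqref{key} by $z(t)$, and use the first bound with \eqref{zG}. This yields $z^2\leq C\delta$ on $I$. Next, multiply \eqref{key} by $V_x'/W=z'+\ell'z\geq0$, integrate over $I$, and use the second bound with \eqref{zG}. This yields
\begin{align}
\int_I\Big(z-\frac{C_1}h\Big)(z'+\ell'z)\,dt\leq Ce^{-A}.
\end{align}
The terms with $z'$ integrate to boundary terms of size at most $C\delta$. Also, $\frac{C_1}h\int_I\ell'z\leq Ch^{-1/2}$ by \eqref{ell}. Hence, $\int_I\ell'z^2\leq C\delta$, and so $\int_Iz^2\leq C\delta t_1/h$. The Cauchy--Schwarz inequality gives $\int_Iz\leq C\sqrt\delta\,t_1h^{-3/4}$. For large $A$ and $P$, both inequalities in \eqref{claim} are thus strict at $t_1$. This contradiction proves the claim.

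\emph{Step 4: the age.} Now $A$ is fixed and $V\leq W$. Since $\hat h\,dh=\hat h\,d\hat h+\frac{3\hat h}{4h}\,dh$ and $\hat h(L)\geq H_0-1$, integrating $\ell'$ gives
\begin{align}
\log(2tW(t))\leq\frac{\hat h(t)^2-H_0^2}{4\log2}+Ch(t),\qquad t\geq L. \label{final2}
\end{align}
Take $t=e^{-u}\Psi$, with $u$ a large constant. If $t\leq L$, then $\Psi\leq C\log n$ and \eqref{logn} suffices. Otherwise, $h(t)=H+\frac34\log H-u$ lies in $[H/2,2H]$, and $0\leq\hat h(t)\leq H-u+1$. The right side of \eqref{final2} is then at most $\log n-(u-1)H/(4\log2)+CH\leq\log n$, and Lemma~\ref{lem:age}(a) applies.

\subsection{Range 3: $\gamma>m$}
Here, $\mu=2^\kappa$ and $a\beta=a+1$. When $n\leq n_*$, we write $g=1+\log(n_*/n)$. Then $g\leq CL$, and so $cL\leq\Psi\leq t_*$.

\emph{Construction.} Given $w\geq1$ and an integer $k_0\geq0$, put
\begin{align}
k_{i+1}=\max\big\{0,\lceil\mu k_i-\tfrac12\log_2(Pw)+i\rceil\big\},\qquad g_i=a\log_2(Pw)-k_i.
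\end{align}
Then $w_i\leq4^{-i}w$ in Lemma~\ref{lem:rec}, and $g_{i+1}\geq\mu g_i-i-1$ whenever $k_{i+1}>0$. Suppose that $g_0$ exceeds a large constant. While the $k_i$ stay positive, it follows that $g_i\geq\mu^ig_0/2$ and $k_i-k_{i+1}\geq i+3$. A last step to $k_K=0$ has $2^{k_K-k_{K-1}}\leq\frac14$, so Lemma~\ref{lem:rec} applies. As $g_i\leq a\log_2(Pw)$, we have $2^K\leq C(\log(Pw)/g_0)^{1/\kappa}$. The ladder has delay at most
\begin{align}
CL\big(\log(Pw)/g_0\big)^{1/\kappa}+4w. \label{delay3}
\end{align}
We use it in Lemma~\ref{lem:embed}, with a small constant $\epsilon$.

If $n\leq n_*$, take $w=\Psi$ and $M=M'=\epsilon n/w$. Then,
\begin{align}
g_0\geq\log_2\frac{n_*}n-\frac{a+1}\kappa\log_2g+\log_2\frac1\epsilon\geq g+\log_2\frac1\epsilon-C.
\end{align}
So, \eqref{delay3} is at most $C\Psi$, and $\max_yv_y\leq C\Psi$.

If $n\geq n_*$, take $w=\Psi$ when $b=a$, and $w=t_*$ otherwise. Take $M=\epsilon(Pw)^a$ and $M'=n/\Psi$, so that $g_0\geq\log_2(1/\epsilon)$. The ratio $L\log^{1/\kappa}(Pw)/w$ is decreasing in $w$ and bounded at $w=t_*$. Hence, \eqref{delay3} is at most $Cw$. In both cases, $M'/M=\epsilon^{-1}(\Psi/w)^m$, and again $\max_yv_y\leq C\Psi$.

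\emph{Converse.} Let
\begin{align}
\epsilon_0=\frac a{4(1+\kappa)},\qquad B=(2\beta)^{1/\kappa},\qquad t_0=\frac{aL}{4B},\qquad \bar t=t_0(\epsilon_0L)^{1/\kappa}=c_0t_*.
\end{align}
Put $\Lambda=\log(e+n/n_*)$ if $\gamma=m+1$, and $\Lambda=1$ otherwise. Let $A=A_0\Lambda^{m(m+1)}$, with a large constant $A_0$. Define
\begin{align}
W(t)=A(P\bar t)^a(1+t/\bar t)^b\,e^{-(\bar t/t)^\kappa},\qquad t\geq t_0,
\end{align}
and extend $\log W$ to $[0,t_0]$ by its tangent line at $t_0$. Then $\log W$ is increasing and concave, and $\log W(0)\geq aL-\epsilon_0(1+\kappa)L-b\geq aL/2$. So, $V<W$ on $[0,Bt_0]$. We show that $V<W$ on $[0,\Psi]$.

Suppose that $t\in(Bt_0,\Psi]$ is the first time with $V(t)=W(t)$. For $j\geq1$, put
\begin{align}
s_j=\frac t{j+1},\qquad r_j^\gamma=8ePs_jW(s_j)\Big(\frac{W(s_j)}{W(t)}\Big)^{1/j}.
\end{align}
By \eqref{Qj} and $j!\geq(j/e)^j$, we have $Q_j(r_j)\leq4^{-j}W(t)$. In a geodesic counted by no $Q_j(r_j)$, the $j$th longest link has length at most $r_j$. Therefore,
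\begin{align}
V(t)\leq1+\tfrac13W(t)+\Big(1+2\sum_{j\leq3t}r_j\Big)^m. \label{sumr}
\end{align}
Write $\theta=t/\bar t$, $\theta_j=\theta/(j+1)$ and $\rho_j=A^{(\beta-1)/\gamma}r_j/W(t)^{1/m}$. If $s_j\geq t_0$, substitution gives
\begin{align}
\rho_j^\gamma\leq8e\,\frac{\theta_j(1+\theta_j)^b}{(1+\theta)^{b\beta}}\,e^{-E_j},\qquad E_j=\theta^{-\kappa}\Big(\frac{(j+1)^{1+\kappa}-1}j-\beta\Big).
\end{align}
We have $E_1=0$, and $E_j\geq0$ by convexity. For $j\geq B$, we have $E_j\geq\theta^{-\kappa}((j+1)^\kappa-\beta)\geq\theta_j^{-\kappa}/2$. We sum the $\rho_j$ in three groups.
\begin{enumerate}
\item $s_j\geq t_0$ and $j<B$. Each of these terms is bounded, because $b\beta\geq b+1$.
\item $s_j\geq t_0$ and $j\geq B$. Let $\psi(u)=\big(u(1+u)^be^{-u^{-\kappa}/2}\big)^{1/\gamma}$, which is increasing. These terms sum to at most
\begin{align}
\frac C{(1+\theta)^{b/m}}\sum_{j\geq1}\psi\Big(\frac\theta{j+1}\Big)\leq\frac{C\theta}{(1+\theta)^{b/m}}\int_0^\theta\frac{\psi(u)}{u^2}\,du. \label{group2}
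\end{align}
The integral converges at $0$, and $\psi(u)\leq Cu^{(b+1)/\gamma}$ for $u\geq1$. If $\gamma<m+1$, then $(b+1)/\gamma=b/m>1$. If $\gamma>m+1$, then $(b+1)/\gamma<1=b/m$. In both cases, \eqref{group2} is bounded. If $\gamma=m+1$, it is at most $C\log(e+\theta)\leq C\Lambda$.
\item $s_j<t_0$. Here, $r_j^\gamma\leq8ePt_0W(t_0)$, while $t>Bt_0$ gives $\beta\theta^{-\kappa}\leq\epsilon_0L/2$. Hence, $\rho_j\leq CP^{-\epsilon_0/(2\gamma)}(1+\theta)^{-b/m}$. There are at most $3\bar t\theta$ such terms, so their sum is at most $C\bar tP^{-\epsilon_0/(2\gamma)}\leq C$.
\end{enumerate}
Thus, $\sum_{j\leq3t}\rho_j\leq C\Lambda$. When $\gamma=m+1$, we have $(\beta-1)/\gamma=1/(m(m+1))$. So, in all cases, $\sum_{j\leq3t}r_j\leq CA_0^{-(\beta-1)/\gamma}W(t)^{1/m}$. For large $A_0$, \eqref{sumr} gives $V(t)<W(t)$, a contradiction.

We now apply Lemma~\ref{lem:age}(a), with a small constant $\delta$. If $n\leq n_*$, then $A\leq C$, and we take $t=\delta\Psi$. If $t<t_0$, then \eqref{logn} suffices. Otherwise, $tW(t)\leq Cn_*\exp(-(c_0/\delta)^\kappa g)\leq n/2$. If $n\geq n_*$, let $X=(n/n_*)^{1/(1+b)}\Lambda^{-m}\geq c$, and take $t=\delta t_*X$. Then $tW(t)\leq C\delta An_*X^{1+b}\leq n/2$. This gives $\bar v\geq c\Psi/\Lambda^m$.

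Finally, we remove the factor $\Lambda$ on the ring. Let $m=1$, $\gamma=2$ and $n\geq n_*=Pt_*^2$, so that $\Psi=\sqrt{n/P}$. A link $e$ of length $|e|$ covers $|e|$ of the $n$ gaps between adjacent nodes, along a fixed shortest arc. For a gap $i$, let $\xi_i$ be the minimum of $\omega_e/|e|$ over the links that cover it. The weight of a path is at least the sum of $\xi_i$ over the gaps that it covers. Each $\xi_i$ is exponential, and the rates of the $\xi_i$ sum to $\sum_{x,y}\lambda_{xy}|x-y|^2\leq nP$. Call a gap fast if $\xi_i<1/(20P)$. The expected number of fast gaps is at most $n/20$.

Let $R=\lceil\sqrt{nP}\rceil\leq n/4$ and $t=R/(40P)$, and choose $y$ uniformly at random. By Markov's inequality, with probability at least $4/5$, at most $R/2$ of the $2R$ gaps nearest to $y$ are fast. A path to $y$ from distance $R$ or more covers all $R$ gaps on one side of $y$, and then has weight at least $t$. The probability that some closer node $x$ has $\omega_x\leq t$ is at most $2Rt/n\leq1/5$. By \eqref{dual}, $\bar v\geq3t/5\geq c\Psi$.
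\end{Proof}

\section{Special Cases}
\subsection{Ring With the Power of a Generalized Ring}
If no link on the ring is longer than $f$, Lemma~\ref{lem:count}(a) gives $V(t)\leq2+6ft$. With Lemma~\ref{lem:age} and \eqref{logn}, we get $\bar v\geq c(\log n+\sqrt{n/f})$. This matches the upper bound of \cite{rings}, so the generalized ring is order-optimal under a limit on range.

Under a limit on power, it is not. The generalized ring uses power $\Theta(f^\gamma)$. For $f=n^\alpha$ with fixed $0<\alpha<1$, Theorem~\ref{thm} gives $v^*(n,f^\gamma)=n^{\zeta+o(1)}$, where
\begin{align}
\zeta=\max\Big\{1-\frac1\gamma-\alpha,\,0\Big\}\times\begin{cases}1,&\gamma\leq2,\\ \frac\gamma{2(\gamma-1)},&\gamma\geq2.\end{cases}
\end{align}
For every $\gamma$, this is strictly smaller than the exponent $(1-\alpha)/2$ of the generalized ring.

\subsection{Constant Power}
Table~\ref{tab} lists the minimum age for $P=\Theta(1)$. In the plane, the nearest-neighbor grid of \cite{grid} is order-optimal when $\gamma>3$, and is polynomially suboptimal when $\gamma<3$. With free-space loss, $\gamma=2$, the minimum age is smaller than every power of $n$ and larger than every power of $\log n$.

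\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
path loss & $\gamma<m$ & $\gamma=m$ & $m<\gamma<m+1$ & $\gamma>m+1$, or $m=1$ and $\gamma=2$\\
\hline
order of $v^*$ & $(\log n)^{1/\log_2\frac{2m}{m+\gamma}}$ & $(\log n)^{3/8}e^{2\sqrt{\log2\log n}}$ & $n^{1-m/\gamma}$ & $n^{1/(m+1)}$\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Minimum average version age at constant power per node.}
\label{tab}
\end{table}

\subsection{Power Needed for Logarithmic Age}
For every $m$ and $\gamma$, and any budgets $P=P(n)\geq3$,
\begin{align}
\limsup_{n\to\infty}\frac{v^*(n,P)}{\log n}<\infty\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{\log P}{\log n}>\max\Big\{\frac\gamma m-1,\,0\Big\}.
\end{align}
To see this, we may assume $P\leq n^\beta$. Let $u=\log n/L$. In Range~1, $\Psi/\log n=u^{1/\kappa-1}$. In Range~2, $\Psi=H^{3/4}L^{1/4}e^{H-H_0}$ and $H-H_0=\Theta(\log n/H)$. So, $\Psi/\log n$ is of order $e^{\Theta(u)}/u$ when $L\geq\sqrt{\log n}$, and $\Psi\geq e^{c\sqrt{\log n}}$ otherwise. In both ranges, the age is logarithmic exactly when $u$ is bounded. In Range~3 with $n\leq n_*$, we have $L=\Theta(\log n)$ and $\Psi=L(L/g)^{1/\kappa}$. This is logarithmic exactly when $g/L$ is bounded below, that is, when $P^a\geq n^{1+\Omega(1)}$. With $n\geq n_*$, we have $v^*\geq ct_*(n/n_*)^c$, which grows faster than $\log n\leq CL+\log(n/n_*)$.

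A generalized ring needs $f=\Omega(n/\log^2n)$ for logarithmic age, and hence power $n^{\gamma-o(1)}$. For $\gamma\geq1$, power $n^{\gamma-1+\epsilon}$ suffices for any fixed $\epsilon>0$.

\section{Observations and Remarks}
\begin{remark}
Theorem~\ref{thm} quantifies the advantage of long links noted in \cite{rings}. A generalized ring pays for a transmission over distance of order $f$ at every node in every unit of time, although one such transmission per neighborhood would carry the same version. In Lemma~\ref{lem:feed}, many nodes share the cost of one long transmission, and they need no coordination to do so.
\end{remark}

\begin{remark}
The exponent $3/8$ comes from a balance. When $\gamma=m$, a long link that is useful at time $t$ can be launched anywhere in a window around $t/2$, during which the rumor doubles about $\sqrt h$ times. By \eqref{claim}, the expected size of a rumor, as a fraction of the envelope $W$, averages at most $h^{-1/4}$ over such a window. Launching throughout the window, rather than during one doubling, therefore gains a factor $h^{1/4}$. The shells of the construction collect this gain.
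\end{remark}

\begin{remark}
The lower bounds cover symmetric and translation-invariant networks as special cases. The constructions use one-way links and give different roles to different nodes, and we do not claim that symmetric networks attain $\Psi$. As in \cite{rings}, the rates are fixed and there is no interference. Only senders are charged for energy. Scheduled and age-aware protocols are outside the model.
\end{remark}

\section{Conclusion}
We found the order of the minimum version age of Poisson push gossip under a per-node power budget, for every path-loss exponent on the ring and for every $\gamma\neq m+1$ on higher-dimensional grids. Generalized rings are order-optimal when range is limited, while networks of pooled long links can be polynomially fresher when power is limited. For $m\geq2$ and $\gamma=m+1$, our bounds differ by a factor $O(\log^mn)$, and the exact order remains open.

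\end{document}
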